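# The Exact Sketch Length for Recovering Few Terms in the L₁ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic sparse recovery in the $L_1$ norm. From a sketch $Ax\in\mathbb R^m$ of any $x\in\mathbb R^n$, a decoder must approximate $x$ with error at most $1+\varepsilon$ times that of the best $k$-term approximation. Indyk and Ružić achieved this with $m=O(k\varepsilon^{-2}\log(n/k))$. The best published lower bound is $\Omega(k\varepsilon^{-2}+k\varepsilon^{-1}\log(\varepsilon n/k))$.

We determine how far their sketch can be shortened when $k$ is small, including the leading constant. Let $\Lambda=\log(\varepsilon^2n/k)$. If $\Lambda\to\infty$, $n\le(k/\varepsilon)^3$ and $k=o((\Lambda/\log\Lambda)^{1/3})$, then the optimal sketch length, over all real matrices and all decoders, is
$$(9+o(1))\,k^2/\varepsilon^2 .$$
The main tool is a sharp analogue of the Welch bound for the null space property of small order. For arbitrary $k$ and large $\Lambda$, the method gives $m=\Omega(k\varepsilon^{-2}\min\{k,\sqrt{\Lambda/\log\Lambda}\})$.

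## 1 Introduction

A linear sketch represents a vector $x\in\mathbb R^n$ by a shorter vector $Ax\in\mathbb R^m$. In data stream algorithms and compressed sensing, the sketch is then used to find the dominant coordinates of $x$. Let $\mathrm{tail}_k(x)$ be the $\ell_1$ distance from $x$ to the nearest vector with at most $k$ non-zero entries. For $0<\varepsilon\le1$, a *$(k,\varepsilon)$-scheme* is a matrix $A$ together with a decoder $Ax\mapsto\hat x$ such that
$$\|x-\hat x\|_1\le(1+\varepsilon)\,\mathrm{tail}_k(x)\qquad\text{for all }x\in\mathbb R^n .$$
The decoder need not be efficient, and $\hat x$ need not be sparse.

Expander Matching Pursuit [IR08] gives such a scheme with $O(k\varepsilon^{-2}\log(n/k))$ rows. The factor $k\log(n/k)$ is necessary for constant $\varepsilon$ [DIPW10]. Nelson, Nguyễn and Woodruff [NNW14] proved the lower bound quoted in the abstract; see also the discussion in [GLPS17]. Their term $k/\varepsilon^2$, obtained by projecting a random sparse vector onto the kernel of $A$, is the closest predecessor of our work.

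Matrices with nearly orthogonal columns give a competing scheme. When $\varepsilon$ is polynomially small in $n$, Reed–Solomon codes yield $O(k^2/\varepsilon^2)$ rows, with no logarithm [DeV07, NNW14]. The analysis charges the worst possible error to each of $k$ coordinates at once. It is natural to suspect that this is wasteful, and that $O(k/\varepsilon^2)$ rows would do.

**Our result.** For small $k$, that analysis wastes nothing, not even a constant factor. Figure 1 lists the bounds and their conditions. For example, if $k$ is fixed, $\varepsilon^2n\to\infty$ and $n\le\varepsilon^{-3}$, then $(9+o(1))k^2/\varepsilon^2$ rows are necessary and sufficient (Theorem 10).

Behind this is a fact about subspaces (Theorem 7). Let $L=\log(n/m)\to\infty$ and $k=o(\sqrt{L/\log L})$. Then the kernel of every $m\times n$ matrix contains a non-zero vector whose $k$ largest coordinates have at least $(1-o(1))k/\sqrt m$ times the $\ell_1$ mass of the others. For $k=1$ this is the familiar $1/\sqrt m$ of the Welch bound [Wel74]. For general $k$, the projection argument gives order $\sqrt{k/m}$.

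| Paper | Bound | Sketch length | Conditions |
|---|---|---|---|
| [IR08] | upper | $O(k\varepsilon^{-2}\log(n/k))$ | |
| via [DeV07, NNW14] | upper | $O(k^2\varepsilon^{-2})$ | $\varepsilon\le n^{-c}$ |
| [NNW14] | lower | $\Omega(k\varepsilon^{-2}+k\varepsilon^{-1}\log(\varepsilon n/k))$ | $\Lambda$ large, $\varepsilon$ small |
| Corollary 8 | lower | $\Omega(k\varepsilon^{-2}\min\{k,\sqrt{\Lambda/\log\Lambda}\})$ | $\Lambda$ large |
| Corollary 8 | both | $\Theta(k^2\varepsilon^{-2})$ | $n^{c-1/2}\le\varepsilon\le n^{-c}$, $k\le\sqrt{\log n/\log\log n}$ |
| Theorem 10 | both | $(9+o(1))k^2\varepsilon^{-2}$ | $\Lambda\to\infty$, $n\le(k/\varepsilon)^3$, $k=o((\Lambda/\log\Lambda)^{1/3})$ |

*Figure 1: Bounds for $(k,\varepsilon)$-schemes. Here $\Lambda=\log(\varepsilon^2n/k)$, and $c>0$ is any fixed constant.*

Our bounds are tight only for small $k$. We do not decide whether the sketch length of [IR08] is optimal when $k\ge\log n$.

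**Our techniques.** We express a signed sum of a few columns of $A$ through the many other columns that correlate with all of them. The weights form a product, in the manner of a Riesz product. The expression would be exact if reweighting did not change the covariance of the columns. We therefore first select a distribution on the columns whose covariance hardly reacts to a small amount of information. Determinant potentials serve a related purpose in outlier removal [DV04].

To obtain the constant 9, we need kernel vectors with many sign patterns on one set of coordinates. For this we use the conditioning argument known as pinning or correlation rounding [Mon08, RT12]. We then test the decoder on three inputs with the same sketch. The matching scheme, in the appendix, is assembled from known ingredients.

## 2 Preliminaries about kernels and covariances

Logarithms are natural, $|\cdot|$ is the Euclidean norm on the column space, and $x_S$ is $x$ with the coordinates outside $S$ set to zero. We write $\mathrm{KL}$ for relative entropy and $\mathcal I$ for mutual information.

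**Definition 1.** *The null space constant $\rho_k(A)\in[0,\infty]$ is the least $\rho$ such that $\|v_S\|_1\le\rho\|v_{S^c}\|_1$ for all $v\in\ker A$ and all sets $S$ of size at most $k$. It is infinite if no finite $\rho$ works.*

**Lemma 1.** *The matrix of a $(k,\varepsilon)$-scheme has $\rho_k(A)\le\varepsilon$.*

*Proof.* The input $x=0$ forces the decoder to output $0$ on the zero sketch. Hence $\|v\|_1\le(1+\varepsilon)\|v_{S^c}\|_1$ for $v\in\ker A$. □

Let $A$ have columns $a_1,\dots,a_n$ and rank at most $m$, and assume $L=\log(n/m)\ge3$. All matrices below act on the span of the columns. For $\nu\in\mathbb R^n_{\ge0}$ put
$$\Sigma_\nu=\sum_j\nu_ja_ja_j^T,\qquad B_\nu=\Sigma_\nu+\Sigma_u/L,$$
where $u$ is the uniform distribution on $[n]$.

**Lemma 2.** *There is a distribution $\mu$ on $[n]$ with $\max_j\mu_j\le e^{-L/2}/m$ and the following property. Choose coordinates on the column space so that $B_\mu=I$, and let*
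$$\Delta(\nu)=\operatorname{tr}\big[(I-B_\nu)^2(I+B_\nu)^{-1}\big].$$
*If $j\sim\mu$ is jointly distributed with a random variable $c$, and $\mu^c$ is the law of $j$ given $c$, then*
$$\mathbb E\,\Delta(\mu^c)\le2\kappa\,\mathcal I(j;c),\qquad\text{where }\kappa=2m(1+\log(1+L))/L .$$

*Proof.* Let $\mu$ minimize $\Phi(\nu)=\log\det B_\nu+\kappa\,\mathrm{KL}(\nu\|u)$ over all distributions. From $\Phi(\mu)\le\Phi(u)$ and $B_\mu\succeq\Sigma_u/L$ we get $\kappa\,\mathrm{KL}(\mu\|u)\le m\log(1+L)$.

A change of coordinates preserves $\ker A$ and shifts $\Phi$ by a constant. So we may assume $B_\mu=I$, which gives $\sum_j\mu_j|a_j|^2\le m$.

The minimizer has full support, since $p\log p$ has derivative $-\infty$ at zero. Stationarity says that $|a_j|^2+\kappa\log(n\mu_j)$ does not depend on $j$. Its average under $\mu$ is at most $m+m\log(1+L)=\kappa L/2$. Thus $\mu_j\le e^{L/2}/n=e^{-L/2}/m$.

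Next, $\mathbb E\,\mathrm{KL}(\mu^c\|u)=\mathrm{KL}(\mu\|u)+\mathcal I(j;c)$. Averaging $\Phi(\mu^c)\ge\Phi(\mu)$ and using $\mathbb EB_{\mu^c}=I$ gives
$$\mathbb E\operatorname{tr}(B_{\mu^c}-I-\log B_{\mu^c})\le\kappa\,\mathcal I(j;c).$$
Finally, every eigenvalue $\theta>0$ satisfies
$$(1-\theta)^2/(1+\theta)\le2(1-\sqrt\theta)^2\le2(\theta-1-\log\theta).\qquad□$$

We keep this $\mu$ and these coordinates, so $\Sigma_\mu\preceq I$ and $\Sigma_u/L\preceq I$. Put $\|\nu\|_*=(\sum_j\nu_j^2|a_j|^2)^{1/2}$. Then $\|\mu\|_*\le e^{-L/4}$ and $\|u/L\|_*\le e^{-L/2}$.

The next lemma repairs the error made by using $\Sigma_\nu$ in place of $I$.

**Lemma 3.** *For each distribution $\nu$ there is a linear map $F_\nu$ into $\mathbb R^n$ with $AF_\nu(y)=y-\Sigma_\nu y$. If $y$ is random and $\mathbb E\,yy^T\preceq I/\ell$, then*
$$\mathbb E\|F_\nu(y)\|_1\le\frac{\sqrt{3\Delta(\nu)}+\sqrt{m/L}}{\sqrt\ell},\qquad
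\mathbb E\|F_\nu(y)\|_2\le\frac{\|\nu\|_*+4e^{-L/4}}{\sqrt\ell}.$$

*Proof.* Let $H=(I+B_\nu)^{-1}(I-B_\nu)$ and $\nu'=\mu+\nu+2u/L$. Then $\Sigma_{\nu'}=I+B_\nu$, and $\nu'$ has mass at most 3. Define
$$F_\nu(y)_j=\nu'_j\langle a_j,Hy\rangle+(u_j/L)\langle a_j,y\rangle .$$
We have $AF_\nu(y)=(I-B_\nu)y+\Sigma_uy/L=y-\Sigma_\nu y$. By Cauchy–Schwarz,
$$\|F_\nu(y)\|_1\le\big(3\,y^TH(I+B_\nu)Hy\big)^{1/2}+|y|/\sqrt L,$$
which gives the first bound. Since $H$ has operator norm at most 1,
$$(\mathbb EF_\nu(y)_j^2)^{1/2}\le(\mu_j+\nu_j+3u_j/L)\,|a_j|/\sqrt\ell,$$
which gives the second. □

## 3 Lower bounds

### 3.1 Construction

A *label* is a pair $\xi=(i,\sigma)\in[n]\times\{\pm1\}$, and we write $a(\xi)=\sigma a_i$. Let $\pi$ be the law of a label with $i\sim\mu$ and an independent uniform sign. For a parameter $\gamma>0$ define
$$h_j(\xi)=\langle a(\xi),a_j\rangle,\qquad w_j=\gamma(\sqrt m+|a_j|)+\mathbb E_\pi|h_j|,$$
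$$p_j^\pm(\xi)=\frac{\gamma(\sqrt m+|a_j|)+|h_j(\xi)|\pm h_j(\xi)}{w_j}.$$
Both $p_j^+$ and $p_j^-$ are positive probability densities with respect to $\pi$, and flipping the sign of $\xi$ exchanges them. The variable $h_j$ is symmetric and $\mathbb E_\pi h_j^2\le|a_j|^2$. Hence, with $\lambda=\log(1+2/\gamma^2)$,
$$p_j^+-p_j^-=2h_j/w_j,\qquad\mathbb E_\pi(p_j^\pm)^2\le e^\lambda,\qquad\sum_j\mu_jw_j^2\le(1+2\gamma)^2m.\tag{1}$$
In particular, each density has relative entropy at most $\lambda$ with respect to $\pi$.

Figure 2 builds a random vector $v$ from integers $K\ge r\ge1$ and $T\ge0$.

---

1. Draw independent labels $s_1,\dots,s_T$ and $\xi_b=(i_b,\sigma_b)$, $b\in[K]$, from $\pi$. Let $P_j=\prod_lp_j^+(s_l)$.

2. For each sequence $\beta=(b_1,\dots,b_r)$ of distinct elements of $[K]$ and each $e\in[r]$, let
$$W_j^{\beta,e}=P_j\prod_{l<e}p_j^+(\xi_{b_l})\prod_{l>e}p_j^-(\xi_{b_l}),\qquad Z^{\beta,e}=\sum_j\mu_jW_j^{\beta,e},\qquad\nu_j^{\beta,e}=\frac{\mu_jW_j^{\beta,e}}{Z^{\beta,e}} .$$

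3. Let $z_j^\beta=\tfrac12\mu_jw_jP_j\big(\prod_lp_j^+(\xi_{b_l})-\prod_lp_j^-(\xi_{b_l})\big)$.

4. Averaging uniformly over $\beta$, let
$$t=\operatorname*{avg}_\beta\Big[z^\beta+\sum_eZ^{\beta,e}F_{\nu^{\beta,e}}(a(\xi_{b_e}))\Big],\qquad\omega_b=\operatorname*{avg}_\beta\sum_{e:\,b_e=b}Z^{\beta,e}.$$

5. Output $v=\sum_b\sigma_b\omega_b\mathbf e_{i_b}-t$, where $\mathbf e_i$ is a standard basis vector.

*Figure 2: A random kernel vector.*

---

**Claim 4.** *We have $Av=0$. Each $\omega_b$ is non-negative, does not depend on $\xi_b$, and has mean $r/K$.*

*Proof.* Telescoping the difference of products and using (1) gives
$$z_j^\beta=\mu_j\sum_eW_j^{\beta,e}h_j(\xi_{b_e}).$$
Thus $Az^\beta=\sum_eZ^{\beta,e}\Sigma_{\nu^{\beta,e}}a(\xi_{b_e})$. Lemma 3 now yields $At=\sum_b\omega_ba(\xi_b)$. The other statements hold because $Z^{\beta,e}$ is positive, has mean 1 and does not involve $\xi_{b_e}$. □

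Let $G$ be the set of $b\in[K]$ whose position $i_b$ differs from all the other $i_{b'}$. Given the other labels, $b\notin G$ has probability at most $K\max_j\mu_j$. So if $K\le m$,
$$\mathbb E\sum_{b\in G}\omega_b\ge r(1-e^{-L/2}).\tag{2}$$

### 3.2 Technical lemmas

We first bound the norms of $t$. The main term of its $\ell_1$ norm does not grow with $K$.

**Lemma 5.** *Let $R=T+r$ and $\ell=K-r+1$. For an absolute constant $C$,*
$$\mathbb E\|t\|_1\le\sqrt m\,\Big(1+2\gamma+\frac{Cr}{\sqrt\ell}\sqrt{\frac{(1+R\lambda)\log L}{L}}\Big),$$
$$\mathbb E\|t\|_2\le\Big(1+2\gamma+\frac{5r}{\sqrt\ell}\Big)\exp(R\lambda/2-L/4).$$

*Proof.* A product of at most $R$ of our densities, evaluated at independent labels, has mean 1 and second moment at most $\exp(R\lambda)$. By (1) and the bound on $\max_j\mu_j$,
$$\mathbb E\|z^\beta\|_1\le(1+2\gamma)\sqrt m,\qquad\mathbb E\|z^\beta\|_2\le(1+2\gamma)\exp(R\lambda/2-L/4).$$

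For the repair terms, fix $e$ and all entries of $\beta$ except $b_e$. Let $c$ consist of $s_1,\dots,s_T$ and the $r-1$ labels indexed by the fixed entries. Then $W$, $Z$ and $\nu$ depend only on $c$. Averaging over the $\ell$ choices of $b_e$ gives $ZF_\nu(y)$, where $y$ is the mean of $\ell$ independent copies of $a(\xi)$. This $y$ is independent of $c$, and $\mathbb E\,yy^T\preceq I/\ell$.

Consider the experiment in which $j\sim\mu$ and $c$ then has density $W_j$ with respect to $\pi^{R-1}$. In it, $Z$ is the marginal density of $c$, and $\nu$ is the law of $j$ given $c$. The mutual information is at most the average relative entropy of $W_j$, hence at most $R\lambda$. Lemma 2 and Jensen's inequality give
$$\mathbb E\big[Z\sqrt{\Delta(\nu)}\big]\le\sqrt{2\kappa R\lambda}.$$
Also,
$$\mathbb E\big[Z\|\nu\|_*\big]\le\Big(\sum_j\mu_j^2|a_j|^2\,\mathbb EW_j^2\Big)^{1/2}\le\exp(R\lambda/2-L/4).$$
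Apply Lemma 3, sum over the $r$ values of $e$, and use $\kappa=O(m\log L/L)$. □

The labels $s_l$ are there to make the weights nearly independent of the signs. Let $\bar\omega_b$ be the average of $\omega_b$ over $\sigma_1,\dots,\sigma_K$, with everything else fixed.

**Lemma 6.** *For every integer $Q\ge1$ there is a choice of $T<Qr$ such that*
$$\mathbb E\sum_b|\omega_b-\bar\omega_b|\le2r\delta_0,\qquad\text{where }\delta_0=\sqrt{\frac{2r\lambda}{Q}}+\frac{r\exp(T\lambda/2)}{\gamma\sqrt m}.$$

*Proof.* Draw $j\sim\mu$ and then independent labels $Y_0,Y_1,\dots$ with density $p_j^+$. The function $f(T)=\mathcal I(Y_0;Y_1,\dots,Y_T)$ is non-decreasing and at most $\mathcal I(Y_0;j)\le\lambda$. Choose $T\in\{0,r,\dots,(Q-1)r\}$ with $f(T+r)-f(T)\le\lambda/Q$.

Let $s=(Y_1,\dots,Y_T)$, and let $q_s$ be the law of the next label given $s$. Compare the conditional law of the next $r-1$ labels with the product $q_s^{r-1}$. By the chain rule and exchangeability, their expected relative entropy is
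$$\sum_{l=0}^{r-2}\big(f(T+l)-f(T)\big)\le r\lambda/Q .$$
By Pinsker's inequality, their expected $L_1$ distance is at most $\sqrt{2r\lambda/Q}$.

Let $\bar q_s$ be $q_s$ symmetrized in the sign. The two densities differ by $\langle a(\xi),g_s\rangle$, where $g_s=\sum_j\mu_j^sa_j/w_j$. Since $\Sigma_\mu\preceq I$, their $L_1$ distance is at most $|g_s|$, and
$$\mathbb E|g_s|=\mathbb E_{\pi^T}\Big|\sum_j\frac{\mu_jP_j}{w_j}a_j\Big|\le\Big(\sum_j\mu_j\frac{\mathbb E_{\pi^T}P_j^2}{w_j^2}\Big)^{1/2}\le\frac{\exp(T\lambda/2)}{\gamma\sqrt m}.$$

The density of $(Y_1,\dots,Y_{T+r-1})$ is the function $Z^{\beta,r}$. Replacing each $q_s$ by $\bar q_s$ shows that it is within $L_1$ distance $\delta_0$ of a function that does not depend on $\sigma_1,\dots,\sigma_K$. The same holds for every $Z^{\beta,e}$, because permuting labels and flipping signs preserves the product of copies of $\pi$. Each $Z^{\beta,e}$ is therefore within $2\delta_0$ of its own average over the signs. Sum over $e$. □

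Lemma 5 alone already gives the bound on null space constants.

**Theorem 7.** *Let $A$ be any real $m\times n$ matrix and $L=\log(n/m)$.*

*(a) If $L\to\infty$ and $k=o(\sqrt{L/\log L})$, then $\rho_k(A)\ge(1-o(1))\,k/\sqrt m$. The constant 1 is optimal when $n\le m^{3/2}/2$.*

*(b) If $L$ exceeds an absolute constant, then for every $k$,*
$$\rho_k(A)^2=\Omega\Big(\frac km\min\Big\{k,\sqrt{L/\log L}\Big\}\Big).$$

*Proof.* If $k>m$ then $\rho_k(A)=\infty$, so assume $k\le m$. Take $K=k$, $T=0$ and $S=\{i_1,\dots,i_k\}$. Then
$$\|v_{S^c}\|_1\le\|t\|_1,\qquad\|v_S\|_1\ge\sum_{b\in G}\omega_b-\sqrt k\,\|t\|_2 .$$
By (2),
$$\rho_k(A)\,\mathbb E\|t\|_1\ge r(1-e^{-L/2})-\sqrt k\,\mathbb E\|t\|_2.\tag{3}$$

For (a), fix $\gamma\in(0,1)$ and let $r=\lceil(1-\gamma)k\rceil$, so that $\ell>\gamma k$. Lemma 5 gives $\mathbb E\|t\|_1\le(1+2\gamma+o(1))\sqrt m$ and $\sqrt k\,\mathbb E\|t\|_2=o(k)$. Substitute these in (3), and note that $\gamma$ is arbitrary. Optimality is shown in the appendix.

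For (b), let $q=\min\{k,\sqrt{L/\log L}\}$, $\gamma=\sqrt{k/q}$ and $r=\lceil k/2\rceil$. Then $\ell\ge k/2$ and $R\lambda\le2q$. Lemma 5 gives
$$\mathbb E\|t\|_1=O(\sqrt{mk/q}),\qquad\sqrt k\,\mathbb E\|t\|_2=O(ke^{q-L/4}).$$
For large $L$, the right side of (3) is at least $k/4$. □

**Corollary 8.** *If $\Lambda=\log(\varepsilon^2n/k)$ exceeds an absolute constant, every $(k,\varepsilon)$-scheme has*
$$m=\Omega\big(k\varepsilon^{-2}\min\{k,\sqrt{\Lambda/\log\Lambda}\}\big).$$
*For fixed $c>0$, if $n^{c-1/2}\le\varepsilon\le n^{-c}$ and $k\le\sqrt{\log n/\log\log n}$, the optimal length is $\Theta(k^2/\varepsilon^2)$.*

*Proof.* We may assume $m\le k\Lambda/\varepsilon^2$, which gives $L\ge\Lambda/2$. Apply Lemma 1 and Theorem 7(b). In the stated range $\Lambda=\Theta(\log n)$, and the upper bound is Lemma 11 with $g=\lceil1/c\rceil$. □

### 3.3 The leading constant

In this section we assume
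$$\Lambda\to\infty,\qquad n\le(k/\varepsilon)^3,\qquad k=o\big((\Lambda/\log\Lambda)^{1/3}\big).\tag{4}$$
These conditions imply $\varepsilon\to0$.

Suppose, for a contradiction, that along some sequence of parameters there are schemes with $\varepsilon\sqrt m\le c_0k$, where $c_0\in(1,3)$ is fixed. Adding zero rows, we may assume $m=\lfloor(c_0k/\varepsilon)^2\rfloor$. In particular $k=o(\sqrt m)$.

Let $\Pi$ be the orthogonal projection onto the row space of $A$, and let $J=\{j:\Pi_{jj}\le2m/n\}$. Since $\operatorname{tr}\Pi\le m$, we have $|J|\ge n/2$. We apply the construction to the columns in $J$, with $L=\log(|J|/m)$. By (4),
$$L=(1-o(1))\Lambda,\qquad L\le\log m,\qquad k^3\log L=o(L).\tag{5}$$

**Lemma 9.** *Fix $\delta\in(0,1/2)$ and an integer $M\ge2$. For large $\Lambda$, there are a set $U\subset J$ of size $Mk$ and numbers $\bar\omega_i\ge1$, $i\in U$, with sum at most $6Mk$, such that the following holds. For each $\sigma\in\{\pm1\}^U$ there is a kernel vector*
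$$v^\sigma=\sum_{i\in U}\sigma_i\omega_i^\sigma\mathbf e_i-t^\sigma,$$
*with $t^\sigma$ supported on $J$, and for uniform $\sigma$,*
$$\mathbb E\|t^\sigma\|_1\le(1+\delta)\sqrt m,\qquad\mathbb E\|\omega^\sigma-\bar\omega\|_1\le2\delta k,\qquad\mathbb E\|t^\sigma\|_2\le2e^{-L/8}.$$

*Proof.* Take $\gamma=\delta/20$, $K=\lceil5M/\gamma\rceil k$ and $r=\lceil(1-\gamma)K\rceil$. Apply Lemma 6 with $Q=Q_0r$, where $Q_0$ is a large constant depending on $\delta$ and $M$. Then $R=O(k^2)$, so $R\lambda=o(L)$. By (5) and Lemmas 5 and 6,
$$\mathbb E\|t\|_1\le(1+2\gamma+o(1))\sqrt m,\qquad\mathbb E\sum_b|\omega_b-\bar\omega_b|\le\frac{\gamma\delta k}2,\qquad\mathbb E\|t\|_2=o(e^{-L/8}).$$

Define the following function of the labels $s_l$ and the positions $i_b$, where the expectation is over the $K$ signs:
$$N=\mathbb E_\sigma\Big[\frac{\|t\|_1}{\sqrt m}+\frac{\sum_b|\omega_b-\bar\omega_b|}{\delta k}+e^{L/8}\|t\|_2\Big].$$
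Its mean is at most $1+5\gamma/2+o(1)$. By (2), some outcome satisfies $\sum_{b\in G}\bar\omega_b>(1-4\gamma)KN$. Fix it, and rescale $\omega$ and $t$ so that
$$\sum_{b\in G}\bar\omega_b=(1-4\gamma)K,\qquad N<1 .$$

For $S\subset G$, average $v$ over the signs outside $S$. The result is a kernel vector. Every term $\sigma_b\omega_b\mathbf e_{i_b}$ with $b\notin S$ disappears, because $\omega_b$ does not depend on $\sigma_b$. By convexity, the bounds expressed by $N<1$ are preserved. If $|S|\le k$, Lemma 1 therefore gives
$$\sum_{b\in S}\bar\omega_b\le\varepsilon\sqrt m+\sqrt k\,e^{-L/8}\le4k.\tag{6}$$

At least $Mk$ elements of $G$ have $\bar\omega_b\ge1-5\gamma$. Otherwise (6) would give $(1-4\gamma)K\le4Mk+(1-5\gamma)K$, contrary to $\gamma K\ge5Mk$.

Let $U$ consist of the positions of $Mk$ such elements. Average $v$ over all other signs and divide by $1-5\gamma$. The stated bounds follow from (6), $N<1$ and $(1-5\gamma)^{-1}\le1+\delta$. □

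Here is the idea of the last step. On an input with $Mk$ equal spikes, the decoder must place total mass about $k$ on them. Another input with the same sketch doubles $k$ of the spikes, erases the others, and has a tail of mass about $\sqrt m$. The decoder then loses about $2k$ on the doubled spikes and about $k$ on the erased ones.

**Theorem 10.** *Under (4), the least number of rows of a $(k,\varepsilon)$-scheme is $(9+o(1))k^2/\varepsilon^2$.*

*Proof.* The upper bound is Lemma 11 with $g=1$. For the lower bound, we continue with the supposed scheme and the vectors of Lemma 9.

Let $\phi(p,q)=|p|-|p-q|$. The recovery guarantee implies, for every $x$ and every $|S|\le k$,
$$\sum_j\phi(x_j,\hat x_j)\ge\|x_S\|_1-\varepsilon\|x\|_1.\tag{7}$$
We use three elementary facts:

- $\phi(p,q)\le|q|$, and $\phi(p,q)=-|q|$ if $pq\le0$.
- If $\varsigma\in\{\pm1\}$ and $\varsigma p\ge0$, then $\phi(p,q)\le\varsigma q$.
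- $\phi$ is 2-Lipschitz in $p$.

Choose $\sigma\in\{\pm1\}^U$ uniformly and extend it by zeros to $\mathbb R^n$. Let $\hat x$ be the decoder's output on $A\sigma$, and put
$$X=\langle\sigma,\hat x\rangle,\qquad Y=\|\hat x_{U^c}\|_1 .$$
All three inputs below have the sketch $A\sigma$.

*First input.* Taking $x=\sigma$ in (7) gives
$$X-Y\ge k-\varepsilon Mk\ge(1-\delta)k.\tag{8}$$

*Second input.* This input shows that $X$ cannot be large. Let $\eta_j$ be independent uniform signs, let $\tilde t_j=\eta_jt_j^\sigma$, and put
$$z=(I-\Pi)\tilde t\in\ker A,\qquad x=\sigma-v^\sigma+2z .$$
We have $\|z\|_2\le\|t^\sigma\|_2$. Since $t^\sigma$ is supported on $J$,
$$\mathbb E_\eta\|\Pi\tilde t\|_1\le\Big(n\sum_j\Pi_{jj}(t_j^\sigma)^2\Big)^{1/2}\le\sqrt{2m}\,\|t^\sigma\|_2 .$$
Hence $\mathbb E\|x\|_1\le(3+3\delta+o(1))\sqrt m\le5\sqrt m$.

On $U$, the vector $x$ is within expected $\ell_1$ distance $(2\delta+o(1))k$ of the vector with entries $\sigma_i(1-\bar\omega_i)$. Each such entry is zero or has sign $-\sigma_i$. So $U$ contributes at most $-\mathbb EX+5\delta k$ to the expected left side of (7).

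For $j\notin U$ we have
$$x_j=t_j^\sigma\big(1+2(1-\Pi_{jj})\eta_j\big)+\zeta_j,$$
where, given $\sigma$, the variable $\zeta_j$ is symmetric and independent of $\eta_j$. Either $t_j^\sigma=0$ or $\Pi_{jj}\le2m/n\le1/2$. Thus each summand, independently, has non-positive product with $\hat x_j$ with probability at least $1/2$. It follows that $x_j\hat x_j\le0$ with probability at least $1/4$, and $\mathbb E_\eta\phi(x_j,\hat x_j)\le|\hat x_j|/2$.

Now (7) with $S=\emptyset$ gives
$$\mathbb E(X-Y/2)\le5\varepsilon\sqrt m+5\delta k\le18k .$$
Since $Y\le X$ by (8),
$$\mathbb EX\le36k.\tag{9}$$

*Third input.* Split $U$ into $M$ sets of size $k$, and let $S$ be one of them, chosen uniformly and independently of $\sigma$. Let $\sigma'$ be $\sigma$ with the signs on $S$ flipped, and take $x=\sigma-v^{\sigma'}$. The pattern $\sigma'$ is again uniform, so Lemma 9 applies to it.

On $U$, the vector $x$ is within expected $\ell_1$ distance $(2\delta+o(1))k$ of the vector equal to $\sigma_i(1+\bar\omega_i)$ on $S$ and to $\sigma_i(1-\bar\omega_i)$ on $U\setminus S$. Consequently,
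$$\mathbb E\|x_S\|_1\ge(2-3\delta)k,\qquad\mathbb E\|x\|_1\le(1+2\delta)\sqrt m,$$
$$\mathbb E\sum_j\phi(x_j,\hat x_j)\le-\Big(1-\frac2M\Big)\mathbb EX+\mathbb EY+5\delta k .$$
Substituting these in (7) and using (8) and (9), we obtain
$$(1+2\delta)\,\varepsilon\sqrt m\ge\Big(3-9\delta-\frac{72}M\Big)k .$$
For small $\delta$ and large $M$, this contradicts $\varepsilon\sqrt m\le c_0k$. □

## A A scheme of matching length

We combine the polynomial matrices of [DeV07], Hadamard signs as in [FMT12], and iterative hard thresholding [BD09].

**Lemma 11.** *Fix an integer $g\ge1$ and let $\varepsilon\to0$. If $n\le(3gk/\varepsilon)^{g+2}$, there is a $(k,\varepsilon)$-scheme with $(9g^2+o(1))k^2/\varepsilon^2$ rows.*

*Proof.* Hadamard matrices of order $p+1$ exist for all primes $p\equiv3\pmod4$ [Pal33]. By the prime number theorem in arithmetic progressions, we can therefore choose a Hadamard order $d$ and a prime $q$ with
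$$3gk(1+\varepsilon)/\varepsilon\le d\le q\le(3g+o(1))k/\varepsilon .$$

Fix a set $E\subset\mathbb F_q$ of size $d$, and index the rows of $A$ by $E\times\mathbb F_q$. A column is specified by a polynomial $f$ of degree at most $g$ and a row of the Hadamard matrix. It carries that row's signs in the positions $(e,f(e))$, $e\in E$, and is zero elsewhere. There are $q^{g+1}d\ge n$ such columns, and we keep $n$ of them.

Distinct columns with the same polynomial are orthogonal. Columns with different polynomials share at most $g$ positions. So all entries of $A^TA/d-I$ have magnitude at most $g/d$.

Given a current estimate $y$, compute $z=y+A^T(Ax-Ay)/d$. Then
$$\|z-x\|_\infty\le\theta:=(g/d)\|x-y\|_1 .$$
Let $S'$ and $S$ index the $k$ largest entries of $z$ and of $x$ in magnitude, and let $y'=z_{S'}$ be the next estimate. For $i\in S\setminus S'$ and $i'\in S'\setminus S$ we have $|x_i|\le|x_{i'}|+2\theta$. Hence
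$$\|x-y'\|_1\le\mathrm{tail}_k(x)+3k\theta\le\mathrm{tail}_k(x)+\frac{\varepsilon}{1+\varepsilon}\|x-y\|_1 .$$
Starting from $y=0$, the iterates depend only on $Ax$ and are bounded. Any limit point has error at most $(1+\varepsilon)\,\mathrm{tail}_k(x)$, and the decoder outputs one. □

The same matrices show that Theorem 7(a) is sharp. Take $g=1$ and $d,q=(1-o(1))\sqrt m$ with $d\le q$ and $dq\le m$. For large $m$ this provides at least $m^{3/2}/2$ columns. Every kernel vector satisfies $\|v\|_\infty\le\|v\|_1/d$, so $\rho_k(A)\le k/(d-k)=(1+o(1))k/\sqrt m$.
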